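# No Choice of Positive Step-sizes Accelerates Extragradient and Descent-projection Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study predictor–corrector methods for monotone variational inequalities that carry only the current iterate from one step to the next. A step uses at most $K$ operator values and an arbitrary step-size $\beta_k>0$. Its coefficients are bounded relative to $\beta_k$, and certain leading ones are positive and bounded away from zero. The class contains the extragradient method and, under their usual acceptance tests, the projection–contraction and descent-projection methods. For every $N$ we construct one $L$-Lipschitz convex–concave problem of large finite dimension, with a solution at distance $R$ from the starting point, on which **every** such sequence of steps has residual at least $c_KLR/\sqrt N$ throughout the first $N$ iterations. The problem is fixed before the steps are chosen. The bound therefore covers self-adaptive rules, random step-sizes, exact searches for $\beta_k$, and step-sizes chosen with full knowledge of the problem. A constant step-size attains it up to a constant factor.

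**Keywords**—variational inequalities, monotone operator, extragradient method, self-adaptive step-size, lower complexity bound.

## I. Introduction

GIVEN a nonempty closed convex set $\Omega\subseteq R^n$ and a mapping $F:R^n\to R^n$, the variational inequality VI$(F,\Omega)$ asks for $w^*\in\Omega$ with

$$(w-w^*)^\top F(w^*)\ge0,\qquad\forall w\in\Omega. \tag{1}$$

Complementarity problems, monotone equations and convex–concave saddle point problems all have this form; see [2]. So does the structured problem of Sun and Liu [1], in which two monotone operators $f(x)$ and $g(y)$ are coupled by a constraint $Ax+By=b$.

The standard projection methods for (1) evaluate $F$ at a predictor $P_\Omega[w^k-\beta_kF(w^k)]$ and then correct $w^k$. Examples are the extragradient method [3], Tseng's method [4] and the projection–contraction methods [5,6]. Much subsequent work concerns their step-sizes. The parameter $\beta_k$ is found by a line search [7], is allowed to grow again, and is combined with a correction factor that stays away from zero [1,8]. The purpose of these devices is faster convergence.

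With a constant step-size, the extragradient residual for an $L$-Lipschitz monotone operator is $O(LR/\sqrt N)$ after $N$ iterations [9,10]. Anchoring, which keeps the starting point in memory, gives the optimal order $LR/N$ [11]. Two results suggest that step-sizes alone might narrow this gap. Occasional long steps accelerate gradient descent on all smooth convex functions [12]. Closer to our subject, Wu, Zheng, Cai and Luo [13] showed that long steps accelerate the extragradient method on bilinear min–max problems.

The lower bounds known to us fix the method first and then choose a hard problem for it. Golowich et al. [14] proved the bound $\Omega(LR/\sqrt N)$ for stationary linear iterations, which include the extragradient method with a constant step. For gradient descent there are lower bounds against predetermined schedules [15–17]. Such arguments do not apply to a rule that inspects the problem before choosing its steps.

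In this paper we reverse the order of the quantifiers. Theorem 3.1 gives a single problem on which all admissible step sequences have residual $\Omega(LR/\sqrt N)$, with no logarithmic loss. Admissibility is condition (4) below. It restricts the shape of a step, but neither its positive size $\beta_k$ nor the way that size is found. Thus, when the dimension is unrestricted, complete knowledge of the problem is worth only a constant factor over a constant step-size in the worst case. Theorem 3.2 gives one problem in Hilbert space that works for all $N$ at once, at the price of a logarithm.

The hard problem is a weighted tree of oscillators. Each oscillator detects one possible long step and uses it to set its children in motion. The amplification caused by the long step outweighs the cost of providing for all the possibilities. Three ingredients have precedents. Weighting the possibilities is an analogue of Yao's principle [18]. Making a long step overshoot a kink is familiar from lower bounds for gradient descent; see, for example, [16]. Our relays are zero-chains in the sense of [19].

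Section II prepares two auxiliary functions. Section III defines the class of methods and proves the lower bounds. Section IV applies them to known projection methods, and Section V concludes.

## II. Preliminaries

Accuracy for (1) is usually measured by $\|e(w,\beta)\|/\beta$, where $e(w,\beta)=w-P_\Omega[w-\beta F(w)]$. Our examples are unconstrained, so this residual equals $\|F(w)\|$.

**Definition 2.1.** A mapping $F$ is a *saddle operator* if its variables can be split as $w=(x,y)$ so that $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, where $\mathcal L$ is continuously differentiable, convex in $x$ and concave in $y$. Every saddle operator is monotone.

Put

$$H(t)=\int_0^t\min\{1,\max\{0,\tau\}\}\,d\tau,\qquad \chi(\sigma)=H(\sigma)-H(\sigma-1),$$

$$\Psi(\sigma,\ell)=\max\{0,\sigma\}^2-H(\chi(\sigma)-\ell).$$

The function $\chi$ increases from $0$ on $(-\infty,0]$ to $1$ on $[2,\infty)$. We write $\Psi_1,\Psi_2$ for the partial derivatives of $\Psi$.

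**Lemma 2.1.** The function $\Psi$ is convex in $\sigma$, concave in $\ell$, and has a Lipschitz gradient. Moreover:

(a) $\Psi_1(\sigma,\ell)=0$ if $\sigma\le0$;

(b) $\Psi_2(\sigma,\ell)=0$ if $\ell\ge1$;

(c) $\Psi_2(\sigma,0)=\chi(\sigma)$.

**Proof.** We have

$$\Psi_1=2\max\{0,\sigma\}-H'(\chi(\sigma)-\ell)\chi'(\sigma),\qquad \Psi_2=H'(\chi(\sigma)-\ell).$$

Both $H'$ and $\chi'$ are $1$-Lipschitz with values in $[0,1]$. This gives the Lipschitz property, and (a)–(c) follow from the formulas. The product in $\Psi_1$ is $2$-Lipschitz in $\sigma$ and vanishes for $\sigma\le0$, so $\Psi_1$ is nondecreasing in $\sigma$. Finally, $\Psi_2$ is nonincreasing in $\ell$. ∎

The next lemma gives a linear measurement of an oscillator that rises at a definite rate near a prescribed time and is smaller at all earlier times.

**Lemma 2.2.** There is an absolute constant $c_0\in(0,1)$ with the following property. For every integer $m\ge2$ and every $\vartheta\in(0,1]$, there are a diagonal matrix $D$ and vectors $u,\hat u$, with $\|D\|\le1$, $\|u\|=1$ and $\|\hat u\|\le1$, such that $\varphi(\tau)=\hat u^\top\sin(\tau D)u$ satisfies

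$$\varphi(\tau^*)-\varphi(\tau)\ge c_0\vartheta \tag{2}$$

whenever $m-2\le\tau^*\le m-1$ and $-1\le\tau\le\tau^*-\vartheta$.

**Proof.** Let $\mu$ be the probability measure $3(1-\omega)^2d\omega$ on $[0,1]$. Its cosine transform is $\Gamma(t)=6(t-\sin t)/t^3$, and

$$\Gamma'(t)=-\frac{6(2+\cos t)}{t^4}\Big(t-\frac{3\sin t}{2+\cos t}\Big).$$

The last factor vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2$. Hence $\Gamma'(t)<0$ for $t>0$. Put $c_0=\frac14\min_{[1,3]}|\Gamma'|$.

The function

$$\phi(\tau)=\int\sin(m\omega)\sin(\tau\omega)\,d\mu=\tfrac12[\Gamma(m-\tau)-\Gamma(m+\tau)]$$

is nondecreasing on $[-m,m]$, and $\phi'\ge2c_0$ on $[m-3,m-1]$. It therefore satisfies (2) with $2c_0$ in place of $c_0$.

Replace $\mu$ by a probability measure with finitely many atoms $\omega_l\in[0,1]$ and weights $\mu_l$, changing $\phi$ by at most $c_0\vartheta/2$ on $[-m,m]$. Then take $D=\mathrm{diag}(\omega_l)$, $u=(\sqrt{\mu_l})_l$ and $\hat u=\sin(mD)u$. ∎

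**Conventions.** The integers $K\ge2$ and $N\ge1$ are fixed. In Section III the letters $b$ and $M$ always denote powers of two.

## III. Algorithm and Lower Bound

We consider the following general scheme.

**Algorithm 3.1**

Step 0: A starting point $w^0$ is given. Set $k:=0$.

Step 1: Choose a step-size $\beta_k>0$, an integer $s=s_k\in[2,K]$, and real coefficients $c_{ij}=c_{ij}^k$, $0\le j<i\le s$, that satisfy (4) below.

Step 2: Put $z_0^k=w^k$ and compute

$$z_i^k=w^k-\beta_k\sum_{j<i}c_{ij}F(z_j^k),\qquad i=1,\dots,s. \tag{3}$$

Step 3: Set $w^{k+1}=z_s^k$ and $k:=k+1$, and return to Step 1.

The conditions on the coefficients are

$$\sum_{j<i}|c_{ij}|\le K\ \text{ and }\ c_{i,i-1}\ge\frac1K\quad(1\le i\le s),\qquad\sum_{j<s}c_{sj}\ge\frac1K. \tag{4}$$

We call $z_1^k,\dots,z_{s-1}^k$ the *predictors*, and any sequence generated in this way an *admissible run*.

**Remark 3.1.** The extragradient method has $s=2$, $c_{10}=c_{21}=1$ and $c_{20}=0$. The choices in Step 1 may depend on the whole operator $F$. In particular, the evaluations spent in a line search are not counted.

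For an interval $I$ of iteration indices, put

$$G(I)=\sum_{k\in I}(1+\beta_k^2).$$

The *points of $I$* are the $z_i^k$ with $k\in I$, in their order of computation. We assign a *time* to each of them. The first point has time $0$, and

$$t(z_i^k)=t(w^k)+\beta_kc_i^k,\qquad\text{where }c_i^k=\sum_{j<i}c_{ij}^k.$$

Times depend only on the step parameters. By (4) they lie in $[-K\sqrt{G(I)},\,KG(I)]$.

**Lemma 3.1.** Let $S$ be skew-symmetric with $\|S\|\le\xi$, and suppose that $6K^2\xi^2G(I)\le1$. Apply the steps in $I$ to the linear operator $S$, starting at $w$. Then every point $z$ of $I$ satisfies

$$\|z-e^{-t(z)S}w\|\le6K^2\xi^2G(I)\,\|w\|.$$

**Proof.** Consider one step and put $\theta=K\beta_k\xi\le1/2$. Induction in (3) gives $\|z_i^k-w^k\|\le2\theta\|w^k\|$. Substituting this in (3) gives

$$\|z_i^k-w^k+\beta_kc_i^kSw^k\|\le2\theta^2\|w^k\|.$$

The map $w^k\mapsto z_i^k$ thus differs in norm by at most $3\theta^2$ from the orthogonal matrix $e^{-\beta_kc_i^kS}$. Composing these maps, the total error is at most $\exp(3K^2\xi^2G(I))-1\le6K^2\xi^2G(I)$. ∎

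A linear block reduces the problem to bounded step-sizes. Its only role is to keep our construction finite.

**Lemma 3.2.** Let $D_0=\mathrm{diag}(l/(KN))_{l=1}^{KN}$ and $S_0(p,q)=(-D_0q,D_0p)$. Start from $p=0$ and $q=(KN)^{-1/2}(1,\dots,1)^\top$. There is $\bar\beta=\bar\beta(K,N)$ such that, in every admissible run for $S_0$ and for every $n\le N$,

$$\|S_0w^n\|\le1\quad\Longrightarrow\quad\beta_k\le\bar\beta\ \text{ for all }k<n.$$

**Proof.** We have $w^n=P(S_0)w^0$, where $P(x)=\prod_{k<n}P_k(\beta_kx)$. Here $P_k$ has degree $s_k$, $P_k(0)=1$, and its leading coefficient has modulus $\prod_ic_{i,i-1}^k\ge K^{-s_k}$. Hence $P$ has a complex root of modulus at most $K/\beta_k$.

The matrix $S_0$ has $2KN$ distinct nonzero eigenvalues, and $w^0$ has a nonzero component in each eigenspace. So $P\mapsto\|S_0P(S_0)w^0\|$ is a norm on the real polynomials of degree at most $KN$. If this norm is at most $1$, the coefficients of $P$ are bounded in terms of $K$ and $N$. Since $P(0)=1$, the roots are then bounded away from zero, which bounds each $\beta_k$. ∎

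Call $I=\{l,\dots,k\}$ a *record interval* if some predictor of its last step has a time that exceeds the times of all preceding points of $I$ by at least $\beta_k/(2K^2)$.

**Lemma 3.3.** If $l\le l'$ and $\beta_{l'}\ge2K^2b$, then there is $k\in[l,l']$ such that $\beta_k\ge b$ and $\{l,\dots,k\}$ is a record interval.

**Proof.** Measure time from $w^l$. Let $h_k\ge0$ be the largest time of a point up to and including $w^k$, minus $t(w^k)$. Put $\hat\beta_k=\beta_k\max_{1\le i<s_k}c_i^k$. By (4),

$$\beta_k/K\le\hat\beta_k\le K\beta_k,\qquad h_{k+1}\le\max\{0,\ \max\{h_k,\hat\beta_k\}-\beta_k/K\}.$$

If

$$\hat\beta_k\ge h_k+\beta_k/(2K), \tag{5}$$

then the predictors of step $k$ raise the running maximum of the times by at least $\beta_k/(2K)$. There are fewer than $K$ of them, so $\{l,\dots,k\}$ is a record interval.

Suppose that (5) fails for every $k\in[l,l']$ with $\beta_k\ge b$. Then $h_{k+1}\le h_k$ for these indices, and $h_{k+1}\le\max\{h_k,Kb\}$ for the others. As $h_l=0$, we get $h_{l'}\le Kb\le\beta_{l'}/(2K)$. Then (5) holds at $l'$, a contradiction. ∎

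We now fix the constants

$$\varepsilon=\frac{c_0}{60K^4},\qquad c_1=\frac{(6K^2\varepsilon^2)^{3/2}}{(20K^5)^{1/2}}.$$

Let $b_0$ be the least power of two such that

$$b_0\ge2K,\qquad c_1b_0^{1/8}\ge4,\qquad32K^4\sum_{b\ge b_0}b^{-1/16}\le1. \tag{6}$$

The sum is geometric, so $b_0$ is bounded by a fixed power of $K$.

For a record interval $I$ with last step-size $\beta_k\ge b_0$, define the powers of two $b(I)$ and $M(I)$ by

$$b(I)\le\beta_k<2b(I),\qquad G(I)\le M(I)b(I)^2<2G(I).$$

Note that $M(I)\ge1$. In our construction such an interval will multiply an amplitude by

$$\Lambda(I)=c_1b(I)^{1/4}M(I)^{-2}.$$

**Lemma 3.4.** Let $n\le N$. For any admissible step parameters, $\{0,\dots,n-1\}$ splits into consecutive intervals $I_1,\dots,I_J,I_*$, where $J\ge0$ and $I_*$ may be empty, with the following properties. Each $I_j$ is a record interval with $b(I_j)\ge b_0$, and

$$\prod_{j=1}^J\Lambda(I_j)\ge1,\qquad G(I_*)\le10K^4b_0^2N. \tag{7}$$

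**Proof.** Let $I$ be the part not yet divided, and put $G=G(I)$. Suppose that $G>10K^4b_0^2N$. It suffices to cut from the beginning of $I$ one or more record intervals whose factors $\Lambda$ have product at least $1$, since the procedure can then be repeated.

Let $\nu(b)$ be the number of $k\in I$ with $\beta_k\ge2K^2b$. Grouping the steps by size gives

$$G\le5K^4b_0^2N+16K^4\sum_{b\ge b_0}b^2\nu(b).$$

The first term is less than $G/2$. By (6), some $b\ge b_0$ must satisfy

$$b^2\nu(b)\ge b^{-1/16}G. \tag{8}$$

Fix this $b$ and write $\nu=\nu(b)\ge1$.

Apply Lemma 3.3 repeatedly, taking for $l$ the first remaining index and for $l'$ the first remaining index with $\beta_{l'}\ge2K^2b$. Each application removes at most one of the $\nu$ counted indices. We can therefore cut off $\nu$ record intervals $I'_1,\dots,I'_\nu$, all with $b(I'_j)\ge b$. The arithmetic–geometric mean inequality and (8) give

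$$\prod_jM(I_j')\le\prod_j\frac{2G(I_j')}{b^2}\le\Big(\frac{2G}{\nu b^2}\Big)^\nu\le(2b^{1/16})^\nu.$$

Hence $\prod_j\Lambda(I_j')\ge(c_1b^{1/8}/4)^\nu\ge1$. ∎

Next we build an operator that contains a branch for every such partition. It depends only on $K$ and $N$.

**Construction 3.1**

*Step 0: Labels.* An ordinary label is a tuple $(b,M,m,j,d)$. Its first two entries are powers of two with $2K\le b\le\bar\beta$ and $1\le M\le N(1+\bar\beta^2)$. They determine

$$\xi=\frac{\varepsilon}{Mb},\qquad\kappa=\frac{6K^2\varepsilon^2}{M},\qquad\vartheta=\frac{\varepsilon}{2K^2M},\qquad\pi=\frac{\kappa}{20K^3Mb^{3/2}}.$$

Observe that

$$\kappa=6K^2\xi^2Mb^2\le1,\qquad\vartheta=\frac{\xi b}{2K^2},\qquad c_0\vartheta=5\kappa. \tag{9}$$

The other entries are integers with

$$2\le m\le b+1,\qquad1\le j\le2K^2/\kappa,\qquad0\le d\le K-2.$$

For each pair $(m,\vartheta)$, fix $D,u,\hat u$ as in Lemma 2.2.

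There is also a terminal label $*$, with

$$\pi=\tfrac12,\qquad D=u=1,\qquad\xi=\xi_*:=\frac1{11K^3b_0\sqrt N}.$$

The weights $\pi$ of the ordinary labels sum to at most $\frac1{10}\sum_MM^{-1}\sum_{b\ge2}b^{-1/2}<\frac12$. So all the weights together sum to at most $1$.

*Step 1: The tree.* A *word* is a string of at most $N$ ordinary labels, possibly followed by $*$. Its children are its extensions by one letter. A *node* $v$ is a nonempty word. It takes its parameters $b_v,\xi_v,\pi_v,\dots$ from its last letter, and its parent is denoted by $v^-$.

Put $E_\emptyset=1$ and $a_v=\sqrt{\pi_v}\,E_{v^-}$. For an ordinary node put $\delta_v=\kappa_va_v$ and $E_v=b_v\delta_v/K$. Then

$$E_v=c_1b_v^{1/4}M_v^{-2}E_{v^-}. \tag{10}$$

*Step 2: Variables.* Each node has two vector variables $p_v,q_v$ of the size of $u_v$, and a scalar variable $r_v$. Put

$$\ell_v=u_v^\top q_v+2r_v.$$

An ordinary node also has scalar *relay* variables $\sigma_{v,1},\dots,\sigma_{v,d_v}$, and we put

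$$\sigma_{v,0}=\hat u_v^\top p_v-j_v\delta_v.$$

*Step 3: The operator.* For affine functions $\sigma$ and $\ell$, the *link* from the source $\sigma$ to the target $\ell$ with scales $(\delta,\Delta)$ is the vector field

$$\frac{\Delta^2}{\delta}\Psi_1\Big(\frac\sigma\delta,\frac\ell\Delta\Big)\nabla\sigma-\Delta\,\Psi_2\Big(\frac\sigma\delta,\frac\ell\Delta\Big)\nabla\ell. \tag{11}$$

Let $F$ be the sum of the following fields:

- $S_0$, acting on a separate block of variables;
- for each node, the rotation $(-\xi_vD_vq_v,\ \xi_vD_vp_v)$ in the components $(p_v,q_v)$;
- for each ordinary node and $1\le h\le d_v$, the link from $\sigma_{v,h-1}$ to $\sigma_{v,h}$ with scales $(\delta_v,\delta_v)$;
- for each ordinary node $v$ and each child $v'$, the link from $\sigma_{v,d_v}$ to $\ell_{v'}$ with scales $(\delta_v,\Delta_{v'})$, where $\Delta_{v'}=\sqrt{\pi_{v'}}\,\delta_v$.

For links of the last kind,

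$$a_{v'}=b_v\Delta_{v'}/K\ge\Delta_{v'}. \tag{12}$$

*Step 4: The starting point.* The block of $S_0$ starts as in Lemma 3.2. Every one-letter node starts at $(p_v,q_v,r_v)=a_v(0,u_v,2)$. All other variables start at zero.

**Lemma 3.5.** The mapping $F$ is a saddle operator on a finite-dimensional space, and it is $L_0$-Lipschitz for an absolute constant $L_0$. Moreover, $F(0)=0$ and $1\le\|w^0\|\le\sqrt6$.

**Proof.** There are finitely many nodes. At the origin all sources are nonpositive and all targets vanish, so $F(0)=0$ by Lemma 2.1. Also $\|w^0\|^2=1+5\sum\pi\le6$.

Divide the variables into groups: each $p_v$, each pair $(q_v,r_v)$, each relay, and the two halves of the block of $S_0$. Every rotation and every link joins two groups, and the resulting graph is a forest. We may therefore declare the groups minimizing or maximizing so that joined groups have opposite types.

A rotation is the saddle operator of $\mp\xi p^\top Dq$, and (11) is the saddle operator of $\pm\Delta^2\Psi(\sigma/\delta,\ell/\Delta)$. The upper signs apply when $p$, respectively $\sigma$, is minimizing. By Lemma 2.1 all these functions are convex–concave. So $F$ is a saddle operator.

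The rotations together are $1$-Lipschitz. Consider a source $\sigma$ with targets $\ell_i$, and put $\alpha_i=\Delta_i/\delta$. By construction $\sum_i\alpha_i^2\le1$. Let these affine functions change by $d\sigma$ and $d\ell_i$. With an absolute constant $C_0$, the total coefficient of $\nabla\sigma$ in (11) changes by at most

$$C_0\sum_i\big(\alpha_i^2|d\sigma|+\alpha_i|d\ell_i|\big)\le C_0\Big(|d\sigma|+\big(\textstyle\sum_i|d\ell_i|^2\big)^{1/2}\Big).$$

The coefficient of $\nabla\ell_i$ changes by at most $C_0(\alpha_i|d\sigma|+|d\ell_i|)$.

The gradients of distinct sources are orthogonal and have norm at most $1$. The gradients of distinct targets are orthogonal and have norm at most $\sqrt5$, and each target receives one link. Squaring and summing the two estimates gives an absolute Lipschitz constant. ∎

Consider an admissible run for $F$ from $w^0$. A word without $*$ is *armed at step $l$* if there is $\zeta\in[1,2K^2]$ such that, in $w^l$, each of its children $v$ has

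$$(p_v,q_v,r_v)=\zeta a_v(0,u_v,2),$$

while the relays of $v$ and all variables of the descendants of $v$ vanish. The empty word is armed at step $0$.

**Lemma 3.6.** Let a word of length less than $N$ be armed at step $l$. Let $I=\{l,\dots,k\}$, $k<N$, be a record interval with $b(I)\ge b_0$ whose step-sizes are at most $\bar\beta$. Then some child $v$ of this word, with $b_v=b(I)$ and $M_v=M(I)$, is armed at step $k+1$.

**Proof.** *(i) Choice of the child.* Take $b=b(I)$ and $M=M(I)$, which lie in the allowed ranges. Let $z^*=z_i^k$ be the predictor in the definition of a record interval. Put

$$\tau^*=\xi t(z^*),\qquad m=\lceil\tau^*\rceil+1,\qquad d=s_k-1-i.$$

Since $G(I)\le Mb^2$, all points $z$ of $I$ have $-1\le\xi t(z)\le b$. By (9), those preceding $z^*$ have $\xi t(z)\le\tau^*-\vartheta$. In particular $2\le m\le b+1$. Writing $\varphi^*=\varphi(\tau^*)$, Lemma 2.2 gives

$$\varphi(\xi t(z))\le\varphi^*-5\kappa\quad\text{for all $z$ preceding }z^*. \tag{13}$$

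The first point has time $0$, so $5\kappa\le\varphi^*\le1$. As $\zeta\ge1$, there is an integer $j$ with

$$\zeta(\varphi^*-4\kappa)\le j\kappa\le\zeta(\varphi^*-3\kappa), \tag{14}$$

and it satisfies $1\le j\le2K^2/\kappa$. Let $v$ be the child with label $(b,M,m,j,d)$. We put $a=\zeta a_v$ and drop the subscript $v$ elsewhere.

*(ii) The oscillator.* We claim that, up to and including $z^*$, the variable $r$ equals $2a$ and $(p,q)$ agrees with the run for the rotation alone. By Lemma 3.1 and (9), that run satisfies

$$\big\|(p,q)-a(\sin(\xi tD)u,\ \cos(\xi tD)u)\big\|\le\kappa a \tag{15}$$

at a point of time $t$.

Suppose that the claim holds at a point preceding $z^*$. There $\ell\ge4a-\|q\|\ge2a$. By (12) and Lemma 2.1(b), the incoming link, if there is one, contributes nothing to the components $(q,r)$ of $F$. By (13)–(15),

$$\sigma_0\le a(\varphi^*-4\kappa)-j\delta\le0.$$

By Lemma 2.1(a), the outgoing links contribute nothing to the component $p$. Thus only the rotation acts on $(p,q,r)$, and the claim follows by induction over the points.

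At $z^*$ itself, (14) and (15) give

$$\sigma_0\ge a(\varphi^*-\kappa)-j\delta\ge2\kappa a\ge2\delta.$$

*(iii) The relays.* We claim that, for $0\le h\le d$,

$$\sigma_h\le0\ \text{ at the points of $I$ before }z_{i+h}^k,\qquad\sigma_h\ge2\delta\ \text{ at }z_{i+h}^k. \tag{16}$$

The case $h=0$ is (ii). Let $h\ge1$. The relay $\sigma_h$ starts at zero. Wherever it is zero, its component of $F$ equals $-\delta\chi(\sigma_{h-1}/\delta)$, by Lemma 2.1(a),(c). By the induction hypothesis this is $0$ before $z_{i+h-1}^k$ and $-\delta$ at that point. Hence $\sigma_h$ remains zero until $z_{i+h}^k$, where it equals

$$\beta_kc_{i+h,i+h-1}\,\delta\ge b\delta/K\ge2\delta.$$

*(iv) The children.* Let $v'$ be a child of $v$. Suppose that all variables of $v'$ and of its descendants vanish at some point. By Lemma 2.1, the only corresponding components of $F$ that can be nonzero are

$$-\Delta_{v'}\chi(\sigma_d/\delta)\,(0,u_{v'},2)$$

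in the variables $(p_{v'},q_{v'},r_{v'})$.

Write $s=s_k$. By (16), the factor $\chi$ is $0$ before $z^k_{i+d}=z^k_{s-1}$ and is $1$ at that point. So all these variables vanish up to and including $z^k_{s-1}$. In $w^{k+1}$ we have

$$(p_{v'},q_{v'},r_{v'})=\beta_kc_{s,s-1}\Delta_{v'}(0,u_{v'},2),$$

and the others still vanish. By (12), the scalar factor equals $\zeta'a_{v'}$ with $\zeta'=K\beta_kc_{s,s-1}/b$. This number lies in $[1,2K^2]$ and does not depend on $v'$. Hence $v$ is armed at step $k+1$. ∎

The proof uses no information about the ancestors of $v$ or about other branches of the tree. Their variables may behave arbitrarily.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. For all integers $K\ge2$, $N\ge1$ and all $L,R>0$, there are an $L$-Lipschitz saddle operator $F$ on a finite-dimensional Euclidean space, a zero $w^*$ of $F$, and a point $w^0$ with $\|w^0-w^*\|=R$, such that every admissible run from $w^0$ satisfies

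$$\min_{0\le n\le N}\|F(w^n)\|\ge K^{-C}\frac{LR}{\sqrt N}. \tag{17}$$

**Proof.** First take $F$ and $w^0$ from Construction 3.1. Fix an admissible run and $n\le N$. We show that

$$\|F(w^n)\|\ge\xi_*/3. \tag{18}$$

This is clear if the block of $S_0$ has residual greater than $1$. Otherwise Lemma 3.2 gives $\beta_k\le\bar\beta$ for all $k<n$.

Take the partition of Lemma 3.4. Starting with the empty word, apply Lemma 3.6 to $I_1,\dots,I_J$ in turn. We obtain a word $v$ that is armed at step $n-|I_*|$. By (10) and (7),

$$E_v=\prod_{j=1}^J\Lambda(I_j)\ge1.$$

At that step, the terminal child of $v$ has $(p,q,r)=a(0,1,2)$ with $a\ge E_v/\sqrt2\ge1/\sqrt2$.

By (7), $6K^2\xi_*^2G(I_*)\le60/121<1/2$. Lemma 3.1 shows that the run for the rotation of this node satisfies

$$a/2\le\|(p,q)\|\le3a/2$$

up to and including $w^n$. Along this run $\ell\ge2a$, so the incoming link contributes nothing, as in part (ii) above. A terminal node has no outgoing links. Its variables therefore follow the rotation, and

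$$\|F(w^n)\|\ge\xi_*\|(p,q)\|\ge\xi_*a/2\ge\xi_*/3.$$

This proves (18).

Finally, put $\varrho=R/\|w^0\|\ge R/\sqrt6$ and $\tilde F(w)=(L/L_0)\varrho F(w/\varrho)$. An admissible run for $\tilde F$ from $\varrho w^0$ is $\varrho$ times an admissible run for $F$ with step-sizes $L\beta_k/L_0$. Its residuals are therefore at least

$$\frac{LR}{33\sqrt6\,L_0K^3b_0\sqrt N}.$$

Since $K\ge2$ and $b_0$ is bounded by a fixed power of $K$, this gives (17) with $w^*=0$. ∎

**Remark 3.2.** For fixed $K$ the bound is sharp. The classical extragradient inequality [3] reads, in the unconstrained case,

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\beta^2(1-\beta^2L^2)\|F(w^k)\|^2.$$

With the constant step $\beta=1/(\sqrt2L)$, it gives $\min_{n\le N}\|F(w^n)\|\le2LR/\sqrt{N+1}$ on every monotone $L$-Lipschitz problem with a solution at distance $R$.

**Theorem 3.2.** For all $K\ge2$ and $L,R>0$, there are an $L$-Lipschitz monotone operator $F$ on $\ell^2$, a zero $w^*$, and a point $w^0$ with $\|w^0-w^*\|=R$, such that every admissible run from $w^0$ satisfies

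$$\|F(w^n)\|\ge K^{-C}\frac{LR}{3\sqrt n\,\log_2(2n)}\qquad\text{for all }n\ge1.$$

**Proof.** Choose $R_j$ proportional to $1/j$, $j\ge1$, with $\sum_jR_j^2=R^2$. Then $R_j\ge R/(2j)$. Let $F$ be the direct sum of the operators of Theorem 3.1 with horizons $2^j$ and distances $R_j$. Each vanishes at the origin, so $F$ is well defined, monotone and $L$-Lipschitz.

An admissible run for $F$ restricts to an admissible run in each summand. Apply (17) to the summand with $n<2^j\le2n$. ∎

## IV. Consequences for Projection Methods

We first place our example in the structured setting of [1].

**Problem 4.1.** Let $f$ be the operator of Theorem 3.1, and let $X$ be its whole space. Take $Y=R$, $g=0$, $A=0$, $B=1$ and $b=0$. Start with $x^0$ as in Theorem 3.1, with $y^0=0$, and with multiplier $\lambda^0=0$.

**Corollary 4.1.** Consider the descent-projection method of [1], with parameters $\gamma\in(0,2)$ and $L_1\in(0,1)$. Allow any rule for choosing $\beta_k>0$ that respects its acceptance test [1, (14)]. On Problem 4.1 with $K=\lceil9/(\gamma(1-L_1))\rceil$,

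$$\|e(w^k,\beta_k)\|/\beta_k\ge K^{-C}LR/\sqrt N,\qquad0\le k\le N.$$

**Proof.** The variables $y$ and $\lambda$ remain zero. Put $f_k=f(x^k)$ and $\tilde f_k=f(x^k-\beta_kf_k)$. The direction and correction factor of [1] reduce to

$$x^{k+1}=x^k-\gamma\rho_k\beta_k(f_k+\tilde f_k),\qquad\rho_k=\frac{(1-L_1)\|f_k\|^2}{\|f_k+\tilde f_k\|^2}.$$

The acceptance test becomes $\|f_k-\tilde f_k\|\le L_1\|f_k\|$. Hence $(1-L_1)/9\le\rho_k\le1/4$, and (4) holds with $c_{10}=1$ and $c_{20}=c_{21}=\gamma\rho_k$. Since $\|e(w^k,\beta_k)\|=\beta_k\|f_k\|$, Theorem 3.1 applies. ∎

Table I lists other methods covered by Theorems 3.1 and 3.2. Coefficients not shown are zero. The acceptance test in the third row is $\|F(z_0)-F(z_1)\|\le\nu\|F(z_0)\|$ with a fixed $\nu<1$.

**TABLE I.** Admissible methods, written for an unconstrained problem.

| Method | Coefficients in (3) | Condition besides $\beta_k>0$ |
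|---|---|---|
| Extragradient [3], Tseng [4] | $c_{10}=c_{21}=1$ | None |
| Extragradient with correction step $\eta_k$ | $c_{10}=1$, $c_{21}=\eta_k/\beta_k$ | $1/K\le\eta_k/\beta_k\le K$ |
| Projection–contraction [5,6], fixed $\gamma\in(0,2)$ | $c_{10}=1$, $c_{21}=\gamma F(z_0)^\top F(z_1)/\lVert F(z_1)\rVert^2$ | Acceptance test, which gives $\gamma/2\le c_{21}\le\gamma/(1-\nu)$ |
| Repeated extrapolation | $c_{i,i-1}=1$ | $2\le s_k\le K$ |

The lower bound also holds for a method that switches among these steps. For a randomized rule it holds on every sample path.

## V. Conclusion

For predictor–corrector steps satisfying (4) with fixed $K$, the best worst-case residual over all dimensions has order $LR/\sqrt N$. This order is the same whether the step-size is constant or is chosen with complete knowledge of the problem. Within this class, the acceleration that long steps give on bilinear problems does not extend to smooth convex–concave problems.

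The theorem concerns the iterates themselves, not their averages, and the dimension of the example grows very rapidly with $N$. It does not cover methods with memory, negative step-sizes, or an unbounded ratio between the predictor and correction steps. For the last case, (17) shows that a gain of $N^\alpha$ requires this ratio or its inverse to reach order $N^{\alpha/C}$. We leave open whether such ratios can help on all monotone problems.
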